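# Individual harm from more data: Optimal learning with almost no reversals

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule is *monotone* if more data never increases its average error, and such rules exist in great generality. However, an update that lowers the average error may still turn correct predictions into wrong ones, and it may do so to the same individuals repeatedly. In this work, we determine how much of this harm is unavoidable in binary classification. We measure it by the expected number of *negative flips* that a random individual suffers over an infinite stream of training data. Our main result is that every class of VC dimension $d$ can be learned agnostically at rate $O(\sqrt{(d+\log\log n)/n})$ while all but an arbitrarily small expected fraction of individuals have their prediction changed *at most once*. As a consequence, the infimum of the achievable lifetime harm is half the error of the best hypothesis, regardless of $d$. We further show that (i) the $\log\log n$ term is necessary, (ii) the optimal worst-case harm of proper learners is $\Theta(d)$, (iii) zero harm is possible in the realizable case exactly when the minimum star number is finite, and (iv) every universally consistent rule causes infinite harm on some distribution.

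## 1 Introduction

It is natural to ask that *more data should not hurt*. Devroye, Györfi and Lugosi [1] conjectured that no universally consistent classification rule has a nonincreasing expected error, and Viering, Mey and Loog [2] asked which learners have this property. For the average error, the existence question is resolved. Pestov [3] refuted the conjecture, and general methods for making learners monotone are known [4, 5].

**Illustrative examples.**

- A hospital retrains a diagnostic model as records accumulate. Accuracy improves, yet some patients who were classified correctly are now misclassified. Such updates can damage the performance of the people who rely on the model [6].
- An image classifier is replaced by a more accurate one. Some previously correct test images become wrong [7], and the accuracy on particular images can decline systematically as overall accuracy grows [8].

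*Why is monotonicity of the average error not enough?* The change in average error is the fraction of individuals who are harmed minus the fraction who are helped. Both fractions can be large while their difference is zero. Under label noise, two hypotheses with almost equal error may disagree on half of the population. Moreover, the apparent winner can change whenever more data makes smaller differences visible.

This leaves open the individual-level version of the monotonicity problem: **how often must a learner harm an individual in order to keep learning?** Retraining at sample sizes $1,2,4,\dots$ limits the number of negative flips up to time $n$ to $O(\log n)$. For agnostic learning of general VC classes, we know of no earlier guarantee that stays bounded as $n$ grows.

**Our approach:** We construct a learner that changes predictions only on a carefully pruned region. Every near-optimal hypothesis either agrees with almost all of the change or can be improved by adopting it. In the first case, the update moves toward the hypotheses that will remain competitive later, so little of it has to be undone. In the second case, the learner can eventually outperform the entire class and stop updating.

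**Contributions:**

1. We prove that every VC class is agnostically learnable with an arbitrarily small expected number of reversed predictions over an infinite horizon. The resulting harm and learning rate are both optimal (Theorems 5.1 and 5.3, Corollary 5.2).
2. We show that improper learning is essential: for proper learners, the optimal worst-case harm is $\Theta(d)$ (Theorem 5.4).
3. We characterize when zero harm is possible, and we show that the conjecture of [1] is true at the individual level in a strong form (Theorems 4.2 and 4.4).

## 2 Related Work

• **Monotone learning.** Several constructions make the population error nonincreasing, in expectation or with high probability [3, 4, 5]. Kaplun et al. [8] study the learning curves of individual test points and document that these are often non-monotone. ⇒ *These works do not determine how much pointwise non-monotonicity is necessary.*

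• **Churn and movement costs.** Practical methods reduce prediction changes or negative flips between successive models [7, 9]. Online learning with switching costs [10] and nested convex body chasing [11] control cumulative movement, with bounds that grow with the horizon or the dimension. ⇒ *Our main guarantee on harm depends on neither.*

• **Monotone error regions.** For intersection-closed classes and noiseless labels, the error region of the closure algorithm only shrinks [12, 13]. Hanneke [14] relates generalized intersection-closed classes to the minimum star number. The positive half of Theorem 4.2 is this algorithm. ⇒ *We prove the converse for all learners, and our main theorem covers arbitrary VC classes and arbitrary noise.*

• **Techniques.** Disagreement between good predictors is exploited in aggregation [15], learning with abstention [16], and model reconciliation [17]. Overwriting a classifier on a subgroup is the basic update in [18]. Our learner combines these ideas with a pruning rule whose tolerances decay geometrically. Most of our lower bounds apply the Fréchet–Makarov inequality conditionally before averaging, as in bounds on treatment harm [19, 20, 21]. Our proper learner is a multiscale version of following the perturbed leader [22], and Theorem 5.3 is in the spirit of Farrell's bound for sequential tests [23].

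**Table 1: Guarantees on individual harm.** Here $L^*$ is the best error in the class and $\eta>0$ is arbitrary.

| Learner | Classes | Noise | Expected negative flips per individual |
|---|---|---|---|
| Retraining at doubling times | all VC classes | arbitrary | $O(\log n)$ up to time $n$ |
| Closure algorithm [12, 13, 14] | finite minimum star number | none | $0$ |
| **Theorem 5.4 (proper)** | all VC classes | arbitrary | $O(d)$ over all time |
| **Corollary 5.2** | all VC classes | arbitrary | $L^*/2+\eta$ over all time |

**Research gap.** We are not aware of earlier matching upper and lower bounds on cumulative individual harm in PAC learning. The lifetime counts defined next are our way of making the question quantitative.

## 3 Problem setup

**Notation.** Let $P$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $D$ on $\mathcal X$. A *predictor* is a function $p:\mathcal X\to[0,1]$, interpreted as the probability of predicting $1$. Its error is $L(p)=\mathbb E|p(X)-Y|$, and we write $\|p\|=\mathbb E|p(X)|$.

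The class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has VC dimension $1\le d<\infty$, and $L^*=\inf_{h\in\mathcal H}L(h)$. We make the usual measurability assumptions. Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences.

**Learners.** After $n\ge0$ examples from an i.i.d. stream, a possibly randomized learner outputs a predictor $p_n$. It is *consistent for $\mathcal H$* if $\limsup_n\mathbb E L(p_n)\le L^*$ for every $P$. It is *proper* if every $p_n$ belongs to $\mathcal H$.

**Individuals.** An individual consists of a fresh example $(X,Y)\sim P$ and an independent uniform variable $\xi\in(0,1)$. The individual's prediction at time $n$ is $\widehat Y_n=\mathbf 1\{\xi<p_n(X)\}$. The variable $\xi$ plays no role when the predictors are binary.

> **Lifetime harm and reversals.** The expected number of negative flips and the expected number of returns to the initial prediction are
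> $$\mathrm{Harm}=\sum_{n\ge0}\Pr\{\widehat Y_n=Y,\ \widehat Y_{n+1}\ne Y\},\qquad \mathrm{Rev}=\sum_{n\ge0}\Pr\{\widehat Y_n\ne\widehat Y_0,\ \widehat Y_{n+1}=\widehat Y_0\}.$$

Suppose that an individual's prediction changes $K$ times up to time $N$. Changes alternate in direction, so the number of reversals is $\lfloor K/2\rfloor$ and the number of negative flips is

$$\lfloor K/2\rfloor+\mathbf 1\{\widehat Y_0=Y,\ \widehat Y_N\ne Y\}.\tag{1}$$

In particular, the probability that a prediction ever changes twice is at most $\mathrm{Rev}$.

**Example 3.1 (Flat learning curve with infinite harm).** Let $\mathcal X$ be a single point and let the labels be fair coin flips. The majority vote has error $1/2$ at every sample size. However, it changes infinitely often, and each change harms half of the population. Hence $\mathrm{Harm}=\infty$.

**Objective.** We seek the smallest lifetime harm that is compatible with learning, and the best learning rate at which it can be approached.

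## 4 Sharp limits on individual harm

We first give a lower bound that depends only on pointwise learning curves (Section 4.1). We then use it to determine which harm is unavoidable (Section 4.2).

### 4.1 A bound from pointwise learning curves

Let $q_n(x)=\mathbb E\,p_n(x)$ and $e_n(x,y)=|q_n(x)-y|$. Thus $n\mapsto e_n(x,y)$ is the learning curve of the individual $(x,y)$. Define

$$\underline{\mathrm{Harm}}=\sum_{n\ge0}\mathbb E\big[(e_{n+1}(X,Y)-e_n(X,Y))_+\big],\qquad V=\sum_{n\ge0}\|q_{n+1}-q_n\|.$$

We have $\underline{\mathrm{Harm}}=0$ exactly when almost every individual has a nonincreasing learning curve.

**Lemma 4.1.** *Every learner satisfies $\mathrm{Harm}\ge\underline{\mathrm{Harm}}\ge(V-1)/2$.*

*Proof.* Conditionally on $(X,Y)$, the event $\{\widehat Y_n\ne Y\}$ has probability $e_n(X,Y)$. The first inequality follows from $\Pr(F\setminus E)\ge(\Pr F-\Pr E)_+$. For the second, use $a_+=(|a|+a)/2$ and $|e_{n+1}-e_n|=|q_{n+1}-q_n|$. The signed terms telescope, and their partial sums are at least $-1$. ∎

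A lower bound on $\underline{\mathrm{Harm}}$ holds however the training runs at different sample sizes are coupled. In particular, reusing data or random seeds cannot circumvent it.

### 4.2 Zero, positive, and infinite harm

A *star of size $s$ centred at* $g:\mathcal X\to\{0,1\}$ consists of points $x_1,\dots,x_s$ and hypotheses $h_0,\dots,h_s\in\mathcal H$ such that $h_i(x_l)\ne g(x_l)$ exactly when $l=i$. The *minimum star number* $\mathfrak s$ is the minimum over $g$ of the supremum of these sizes [14]. A distribution is *realizable* if some $h\in\mathcal H$ has $L(h)=0$.

**Theorem 4.2 (Zero harm).** *Let $\mathcal X$ be countable.*

1. *If $\mathfrak s<\infty$, some learner has $\mathrm{Harm}=0$ and $\mathbb E L(p_n)\le\mathfrak s/(n+1)$ on every realizable distribution.*
2. *Suppose a learner has $\underline{\mathrm{Harm}}=0$ on every realizable distribution. Then, for every $n$ and every integer $2\le s\le\mathfrak s$, some realizable distribution satisfies*
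$$\mathbb E L(p_n)\ge\frac{s-1}{2e\max\{s,n+1\}}.$$

*Hence realizable PAC learning without harm is possible if and only if $\mathfrak s<\infty$.*

For example, halfplanes on $\mathbb Q^2$ have $\mathfrak s=\infty$. Any $g$ is constant on infinitely many rational points of the unit circle, and a halfplane can separate any one of them from the others.

With label noise, harm is unavoidable for every class.

**Proposition 4.3 (Harm under noise).** *For every learner that is consistent for $\mathcal H$ and every $\nu\in[0,1/2)$, some distribution has $L^*=\nu$ and $\underline{\mathrm{Harm}}\ge\nu/2$.*

Finally, a rule is *universally consistent* if its expected error converges to the Bayes error for every $P$.

**Theorem 4.4 (Universal consistency forces infinite harm).** *For every universally consistent rule on $\mathcal X=[0,1]$, there is a distribution with uniform marginal on which $\underline{\mathrm{Harm}}=\infty$.*

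*Proofs.* See Appendix A. ∎

Thus the average error of a universally consistent rule can be monotone [3], but the total increase of its individual learning curves cannot even be guaranteed to have finite mean.

## 5 Learning with almost no reversals

**Motivation: lazy updating.** A natural strategy is to replace the current classifier only when a significantly better one is found. This limits how often updates occur. However, a small gain on one region can then bring along arbitrary changes on a large region where the labels are almost pure noise. Our learner removes such changes before making an update.

### 5.1 Main guarantee

**Theorem 5.1 (Agnostic learning with almost no reversals).** *Let $\eta,\delta\in(0,1)$, and let $p_0:\mathcal X\to\{0,\frac12,1\}$ be any initial predictor. There is a deterministic learner that starts at $p_0$, is consistent for $\mathcal H$, and satisfies the following for every $P$.*

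1. *With probability at least $1-\delta$, simultaneously for all $n\ge3$,*
$$L(p_n)\le L^*+\frac{C}{\eta^2}\sqrt{\frac{d+\log\log n+\log(1/\delta)}{n}}.\tag{2}$$
2. $\mathrm{Rev}\le\eta$.

*If $p_0$ is binary, then so is every $p_n$.*

*Proof.* See Appendix B. ∎

**Corollary 5.2 (Optimal lifetime harm).** *For every initial predictor, this learner has $\mathrm{Harm}\le L^*+\eta$. For $p_0\equiv\frac12$, it has*
$$\mathrm{Harm}\le L^*/2+\eta.$$

*Proof.* By (1), the expected number of negative flips up to time $N$ is at most $\eta+\Pr\{\widehat Y_0=Y,\widehat Y_N\ne Y\}$. The last probability is at most $\mathbb E L(p_N)$. When $p_0\equiv\frac12$, it equals $\mathbb E(|p_N(X)-Y|-\frac12)_+\le\frac12\mathbb E L(p_N)$. Let $N\to\infty$ and use consistency. ∎

By Proposition 4.3, the term $L^*/2$ cannot be reduced. It is the harm caused by an oracle that switches once from a coin flip to the best hypothesis. Having to learn that hypothesis, through possibly infinitely many updates, adds only $\eta$.

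### 5.2 The prune-and-patch learner

Set
$$\theta=\eta/60,\qquad A=8\theta^{-1/4},\qquad \varepsilon_k=\theta2^{-k},\qquad \delta_k=\delta\theta/(k+1)^3.$$

For a binary classifier $u$ and a set $B\subseteq\mathcal X$, the *advantage* of $u$ on $B$ is
$$\mathrm{adv}_u(B)=P\{X\in B,\ Y=u(X)\}-P\{X\in B,\ Y\ne u(X)\}.$$

A *patch* is a pair $(R,u)$. Let $h^{R,u}$ be the classifier that equals $u$ on $R$ and $h$ elsewhere. Then

$$L(h)-L(h^{R,u})=\mathrm{adv}_u(R\cap\{h\ne u\}).\tag{3}$$

Each estimation step below uses empirical averages over a fresh batch. The batch sizes are given in Appendix B.

**(1) Prune a proposed change.** Suppose we want to adopt $u$ on a region $Z$. We repeatedly discard large parts of $Z$ that some hypothesis disputes and on which $u$ has little advantage.

> **Prune$(Z,u,\varepsilon)$.** Start with $R=Z$. For $j=0,1,\dots$, put $w=(1-\theta)^j$ and do the following.
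>
> 1. If $w^4<\varepsilon$, return $(R,w)$.
> 2. Let $B_h=R\cap\{h\ne u\}$. Estimate $D(R)$, $D(B_h)$ and $\mathrm{adv}_u(B_h)$ to accuracy $\varepsilon w$, uniformly over $h\in\mathcal H$.
> 3. If some $h$ satisfies both $\widehat D(B_h)\ge4\theta\widehat D(R)+2\varepsilon$ and $\widehat{\mathrm{adv}}_u(B_h)\le(A+1)\varepsilon w$, replace $R$ by $R\setminus B_h$. Otherwise, return $(R,w)$.

The tolerances are summable, so pruning loses only $O_\eta(\varepsilon)$ in accuracy. The region shrinks fast enough that the batch sizes are summable as well.

**(2) Update, or certify that no further update is needed.** The learner works in stages and always outputs the predictor $f_k$ of its last completed stage. Initially $f_0=p_0$, no patches are stored, and the learner is not frozen.

> **Stage $k\ge1$.**
>
> 1. Compute estimates $\widehat L$ of accuracy $\varepsilon_k$ on $\mathcal H\cup\{f_{k-1}\}$, and let $u_k$ minimize $\widehat L$ over $\mathcal H$. If the learner is frozen and $\widehat L(f_{k-1})\le\widehat L(u_k)+2\varepsilon_k$, set $f_k=f_{k-1}$ and end the stage (an *idle* stage). Otherwise, unfreeze and continue.
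> 2. For $c\in\{\frac12,1\}$, let $Z_{k,c}=\{x:|f_{k-1}(x)-u_k(x)|=c\}$. Compute $(R_{k,c},w_{k,c})=\mathrm{Prune}(Z_{k,c},u_k,\varepsilon_k)$ and store the patch $(R_{k,c},u_k)$.
> 3. Compute estimates $\widetilde L$ of accuracy $\varepsilon_k$ for all $h$ and $h^{R,u}$, where $h\in\mathcal H$ and $(R,u)$ is any stored patch. Let $\widetilde L^*=\min_{\mathcal H}\widetilde L$. If some $h$ and some stored patch satisfy
> $$\widetilde L(h)\le\widetilde L^*+6\varepsilon_k,\qquad \widetilde L(h^{R,u})\le\widetilde L^*-2\varepsilon_k,\tag{4}$$
> set $f_k=h^{R,u}$, freeze, and end the stage (a *jump*).
> 4. Otherwise, set $f_k=u_k$ on $R_{k,1/2}\cup R_{k,1}$ and $f_k=f_{k-1}$ elsewhere (an *ordinary* stage).

### 5.3 Optimality of the rate and the role of improper learning

The dependence on $d$ in (2) is necessary by the classical agnostic lower bound [24, Chapter 5]. Without a constraint on harm, a guarantee at a single sample size needs no $\log\log n$ term. With finite harm, the term is needed even for such guarantees.

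**Theorem 5.3 (The iterated logarithm is necessary).** *Suppose a learner has $\mathrm{Harm}<\infty$ on every distribution. Then, for infinitely many $n$, some distribution satisfies*
$$\Pr\left\{L(p_n)>L^*+\sqrt{\frac{\log\log n}{32n}}\right\}>\frac18.$$

Our learner combines pieces of different hypotheses. The next result gives the worst-case cost of forbidding this.

**Theorem 5.4 (Proper learners).**

1. *For every $d$, there is a class of VC dimension $d$ for which every consistent proper learner has $\underline{\mathrm{Harm}}\ge(d\log2-3)/4$ on some distribution.*
2. *For every class of VC dimension $d$ and every $\delta\in(0,1)$, there is a consistent randomized proper learner with $\mathrm{Harm}\le Cd$ on every distribution. It satisfies part 1 of Theorem 5.1 without the factor $\eta^{-2}$.*

*Proofs.* See Appendix C. ∎

## 6 Discussion

• **Conclusion:** Individual harm separates learning problems that look alike when only average monotonicity is required. The optimal harm is zero for realizable classes with finite minimum star number. It is arbitrarily close to $L^*/2$ for every VC class, of order $d$ in the worst case for proper learners, and infinite for universally consistent rules.

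• **Practical implications:** The initial predictor may be a model that is already deployed. It can be improved indefinitely while almost nobody sees a decision changed and then changed back.

• **Limitations:** Our guarantees concern i.i.d. data and binary labels, and the reversals may be concentrated in a small subgroup. We do not claim computational efficiency or optimality of the factor $\eta^{-2}$.

## A Limits on Individual Harm

### A.1 Proof of Theorem 4.2

**Upper bound.** Let $g$ attain $\mathfrak s$. Predict $g(x)$ if every hypothesis consistent with the sample does so, and predict $1-g(x)$ otherwise. An error occurs exactly when the target equals $g(x)$ and some consistent hypothesis does not. This error region shrinks as data are added, so $\mathrm{Harm}=0$.

Among $n+1$ examples, consider those that are misclassified when left out of the training sample. They form a star centred at $g$, with the target as $h_0$. There are therefore at most $\mathfrak s$ of them. Exchangeability gives $\mathbb E L(p_n)\le\mathfrak s/(n+1)$.

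**Lower bound.** Write $q_n(x;P)$ to show the dependence on $P$. Call $x$ *ambiguous for $P$* if two hypotheses with zero error under $P$ disagree at $x$.

For an ambiguous $x$, mix $P$ with a point mass of weight $t>0$ at $(x,1)$. The mixture is realizable, so zero harm implies $q_{n+1}(x)\ge q_n(x)$ under it. Mixing changes $q_n(x)$ by at most $nt$. Letting $t\to0$ gives $q_{n+1}(x;P)\ge q_n(x;P)$. A point mass at $(x,0)$ gives the reverse inequality. Hence

$$q_n(x;P)=q_0(x)\quad\text{for all }n\text{ and all }x\text{ ambiguous for }P.\tag{5}$$

Put $g(x)=\mathbf 1\{q_0(x)<1/2\}$, so that $|q_0(x)-g(x)|\ge1/2$. Take a star of size $s$ centred at $g$. Give each of $x_2,\dots,x_s$ mass $a=1/\max\{s,n+1\}$, give the remaining mass to $x_1$, and label the points by $h_0$.

Fix $i\ge2$ and condition on $x_i$ being absent from the sample. The sample is then i.i.d. from a distribution for which $x_i$ is ambiguous, as witnessed by $h_0$ and $h_i$. By (5), the conditional error probability at $x_i$ is at least $1/2$. Therefore
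$$\mathbb E L(p_n)\ge\tfrac12(s-1)a(1-a)^n\ge\frac{(s-1)a}{2e}.\qquad∎$$

### A.2 Proof of Proposition 4.3

Choose a point $x$ at which $\mathcal H$ takes both values, and a label $y$ with $|q_0(x)-y|\ge1/2$. Let $X=x$ almost surely, and let $Y=y$ with probability $1-\nu$. Then $L^*=\nu$, and consistency forces $q_n(x)\to y$. The individuals with label $1-y$ have mass $\nu$. Their error probability starts at most at $1/2$ and tends to $1$. ∎

### A.3 Proof of Theorem 4.4

Let $X$ be uniform, and describe $P$ by $r(x)=\mathbb E[2Y-1\mid X=x]$. The set $\mathcal B=\{r:|r|\le1\}$ is compact and metrizable in the weak topology of $L_2[0,1]$.

**Step 1: Continuity.** The density of a sample of size $n$ is $\prod_{i\le n}\frac12(1+(2y_i-1)r(x_i))$. If $r_m\to r$ weakly in $\mathcal B$, these densities converge weakly. This is immediate for product test functions, and it extends to all test functions because the densities are uniformly bounded.

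Thus $q_n(x;r_m)\to q_n(x;r)$ for every $x$, and hence in $L_1$ by dominated convergence. Each partial sum of $V(r)$ is therefore weakly continuous, so the sets $\{r:V(r)\le M\}$ are closed.

**Step 2: Forcing movement on a short interval.** Fix $r\in\mathcal B$, an interval $I$ of length $|I|>0$, and an integer $K$. We modify $r$ only on $I$ so as to obtain $V\ge K|I|/4$.

Start with $r^{(0)}=3^{-K}$ on $I$. Inductively, suppose that $3^{-K}\le|r^{(i)}|\le3^{i-K}$ on $I$, and let $b_i=\mathbf 1\{r^{(i)}>0\}$. The expected excess error under $r^{(i)}$ is $\int|r^{(i)}|\,|q_n-b_i|$. By consistency, there is a time $n_i$, later than all previously chosen times, such that under $r^{(i)}$,

$$\int_I|q_{n_i}-b_i|<|I|/8.\tag{6}$$

If $i<K$, let $s_m$ be the $\pm1$ square wave with $m$ full periods on $I$. Set $r^{(i+1)}=r^{(i)}(1+2s_m)$ on $I$. As $m\to\infty$, this converges weakly to $r^{(i)}$. By Step 1, we can choose $m$ so large that all the strict inequalities (6) obtained so far remain true under $r^{(i+1)}$.

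The classifiers $b_i$ and $b_{i+1}$ differ on exactly half of $I$. Under $r^{(K)}$, we consequently have $\|q_{n_{i+1}}-q_{n_i}\|\ge|I|/4$ for each $i<K$. This proves the claim.

**Step 3: Category argument.** Every weak neighbourhood of $r$ in $\mathcal B$ contains all modifications of $r$ on a sufficiently short interval. By Step 2, each closed set $\{V\le M\}$ has empty interior. Baire's theorem gives an $r$ with $V(r)=\infty$, and Lemma 4.1 completes the proof. ∎

## B Proof of Theorem 5.1

We use the following form of uniform convergence [24, Chapter 4]. For a class of sets with VC dimension at most $d$, the empirical frequencies from $m$ i.i.d. examples are all within
$$C\sqrt{(d+\log(1/\beta))/m}\tag{7}$$
of their probabilities, with probability at least $1-\beta$.

Call a stage *good* if all of its estimates have their stated accuracy, and *bad* otherwise.

### B.1 Pruning

**Lemma B.1.** *Suppose that the estimates in $\mathrm{Prune}(Z,u,\varepsilon)$ are accurate. Its output $(R,w)$ satisfies:*

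- *(P1) $D(R)\le w^4$.*
- *(P2) $\mathrm{adv}_u(Z\setminus R)\le(A+2)\varepsilon/\theta$.*
- *(P3) For every $h\in\mathcal H$, the set $B=R\cap\{h\ne u\}$ satisfies $D(B)\le4\theta D(R)+4\varepsilon$ or $\mathrm{adv}_u(B)>A\varepsilon w$.*

*Moreover, (P1) holds at the start of any iteration whose preceding estimates were accurate.*

*Proof.* Estimation errors are at most $\varepsilon w\le\varepsilon$, and $4\theta\le1$. A removed set therefore has $D(B_h)\ge4\theta D(R)$. Since $1-4\theta\le(1-\theta)^4$, induction proves (P1) and the last assertion.

The removed sets are disjoint, and the one removed in iteration $j$ has advantage at most $(A+2)\varepsilon(1-\theta)^j$. Summing over $j$ proves (P2).

If the procedure returns in step 1, then $D(R)<\varepsilon$ and (P3) is immediate. Otherwise, every $h$ fails one of the two tests in step 3. Accounting for the estimation errors gives the two alternatives in (P3). ∎

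### B.2 Batch sizes

**Lemma B.2.** *Fix $u$ and $R$ with $D(R)\le\mu$, and let $\Lambda=d+\log(1/\beta)$. With probability at least $1-\beta$, a batch of size $m$ estimates all quantities in step 2 of Prune to accuracy $C(\sqrt{\mu\Lambda/m}+\Lambda/m)$.*

*Proof.* Let $M$ be the number of examples in $R$. With probability at least $1-\beta/2$, Bernstein's inequality gives
$$|M/m-D(R)|\le C(\sqrt{\mu\Lambda/m}+\Lambda/m),\qquad M\le C(m\mu+\Lambda).$$

Given $M$, these examples are i.i.d. from $P(\cdot\mid X\in R)$. Apply (7) to the two classes of sets
$$\{(x,y):h(x)\ne u(x),\ y=u(x)\}\quad\text{and}\quad\{(x,y):h(x)\ne u(x),\ y\ne u(x)\},$$
indexed by $h\in\mathcal H$. Both have VC dimension at most $d$. The sum and the difference of their conditional probabilities, multiplied by $D(R)$, are $D(B_h)$ and $\mathrm{adv}_u(B_h)$. With conditional probability at least $1-\beta/2$, the errors are therefore at most $C\sqrt{M\Lambda}/m+|M/m-D(R)|$. This bound also holds when $M=0$. ∎

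In iteration $j$ of a call in stage $k$, take $\beta=\delta_k/(8(j+1)^2)$ and a batch of size $\lceil C\Lambda w^2/\varepsilon_k^2\rceil$. A batch is used only when $\varepsilon_k\le w^4$. If the earlier estimates in the call were accurate, Lemma B.2 applies with $\mu=w^4$. For a large enough constant it gives accuracy $\varepsilon_kw$, because $\varepsilon_k^2/w^2\le\varepsilon_kw$. A union bound over the first inaccurate iteration shows that each call fails with probability at most $\delta_k/4$.

Step 1 of the stage concerns $\mathcal H$ and one fixed predictor. Step 3 concerns at most $2k+1$ classes, each of VC dimension at most $d$ and fixed before its batch is drawn. By (7) and Hoeffding's inequality, batches of size $\lceil C(d+\log(k/\delta_k))/\varepsilon_k^2\rceil$ make each of these steps fail with probability at most $\delta_k/4$. Hence, whatever happened earlier,

$$\Pr\{\text{stage }k\text{ is bad}\}\le\delta_k.\tag{8}$$

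We reserve every batch that the stage could use, so the time $n_k$ at which stage $k$ ends is deterministic. Put $n_0=0$. We have $\sum_j(1-\theta)^j=1/\theta$, and Jensen's inequality gives $\sum_j(1-\theta)^j\log(j+1)\le\theta^{-1}\log(1/\theta)$. Summing the batch sizes over iterations and then over stages gives, for $k\ge1$,

$$4^k\le n_k\le\frac{C\,\big(d+\log\frac{k+1}{\delta\theta}\big)}{\theta\,\varepsilon_k^2}\le\frac{C\,\big(d+\log\frac{k+1}{\delta}\big)}{\theta^{3/2}\,\varepsilon_k^2}.\tag{9}$$

### B.3 Accuracy

Suppose that stage $k$ is good, so that $L(u_k)\le L^*+2\varepsilon_k$.

- If the stage is idle, then $L(f_k)\le L^*+4\varepsilon_k$.
- If it is a jump to $h^{R,u}$, then (4) and $|\widetilde L^*-L^*|\le\varepsilon_k$ give
$$L(f_k)\le L^*\qquad\text{and}\qquad L(h)\le L^*+8\varepsilon_k.\tag{10}$$
- If it is ordinary, then $f_k=(1-c)u_k+c(1-u_k)$ on $Z_{k,c}\setminus R_{k,c}$, and $f_k=u_k$ elsewhere. By (P2),
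$$L(f_k)-L(u_k)=\sum_c c\,\mathrm{adv}_{u_k}(Z_{k,c}\setminus R_{k,c})\le\frac{3(A+2)\varepsilon_k}{2\theta}.$$

In all three cases,
$$L(f_k)\le L^*+17\theta^{-5/4}\varepsilon_k.\tag{11}$$
This inequality also holds trivially for $k=0$.

By (8), all stages are good with probability at least $1-\delta$. For $n\ge3$ with $n_k\le n<n_{k+1}$, inequality (9) gives
$$\varepsilon_k^2\le C\theta^{-3/2}\,\frac{d+\log\log n+\log(1/\delta)}{n}.$$
Substituting this into (11) proves (2).

Inequality (11) requires only that stage $k$ itself is good. Thus $\mathbb E L(f_k)\le L^*+17\theta^{-5/4}\varepsilon_k+\delta_k$, which proves consistency.

### B.4 Reversals

Throughout this subsection, the training stream is fixed until the final expectation. If a binary prediction changes $K$ times, then for either label $y$,

$$\lfloor K/2\rfloor\le\text{the number of changes away from }y.\tag{12}$$

The next lemma shows that all past updates moved almost entirely toward *every* hypothesis that is still near-optimal.

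**Lemma B.3.** *Suppose that stages $S,\dots,T$ are good and ordinary. Every $h\in\mathcal H$ with $L(h)\le L^*+4\varepsilon_T$ satisfies*
$$b(h):=\sum_{k=S}^T\sum_cD(R_{k,c}\cap\{h\ne u_k\})\le27\theta.$$
*Moreover, $F:=\sum_{k=S}^T\|f_k-f_{k-1}\|\le2$.*

*Proof.* The hypothesis $h$ satisfies the first condition in (4) at stage $T$. Since no jump occurred, the second condition fails for every stored patch. Hence $L(h^{R,u})>L^*-4\varepsilon_T$ for all stored patches.

Fix $k\in[S,T]$ and $c$, and put $B=R_{k,c}\cap\{h\ne u_k\}$. By (3), $\mathrm{adv}_{u_k}(B)<8\varepsilon_T$. If the second alternative in (P3) holds, then $w_{k,c}<(8/A)2^{k-T}$, and (P1) gives $D(B)\le\theta16^{k-T}$. Under either alternative, therefore,
$$D(B)\le4\theta D(R_{k,c})+4\varepsilon_k+\theta16^{k-T}.$$

The two regions of a stage are disjoint, and the predictor moves by at least $1/2$ on each. Thus $\sum_{k,c}D(R_{k,c})\le2F$. Summing the last display gives

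$$b(h)\le8\theta F+8\theta+3\theta.\tag{13}$$

During stage $k$, a prediction at $x$ can change away from $h(x)$ only if $x\in R_{k,c}\cap\{h\ne u_k\}$ for some $c$. The expected number of such changes is therefore at most $b(h)$. The expected number of all changes is $F$, so (12) yields $F\le1+2b(h)$.

The choice $h=u_T$ is always admissible. With it, (13) gives $(1-16\theta)F\le1+22\theta$, and hence $F\le2$ because $\theta\le1/60$. Substituting this into (13) gives $b(h)\le27\theta$ for every admissible $h$. ∎

After a good jump, (10) implies that the learner remains idle for as long as the stages are good. A run of consecutive good stages therefore consists of idle stages, then ordinary stages, then at most one jump, then idle stages. Any of these parts may be absent.

**Case 1: All stages are good and no jump occurs.** The learner starts unfrozen, so all stages are ordinary. Apply Lemma B.3 with $S=1$ and $h=u_T$. By (12), the expected number of reversals through stage $T$ is at most $27\theta$. Let $T\to\infty$.

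**Case 2: All stages are good and stage $T+1$ jumps to $h^{R,u}$.** If $T=0$, there is only one update and no reversal. Otherwise, stages $1,\dots,T$ are ordinary. Both $h$, by (10), and $u_{T+1}$ have error at most $L^*+4\varepsilon_T$. Lemma B.3 thus applies to both.

Let $B=R\cap\{h\ne u\}$. Outside $B$, the jump sets the prediction to $h(x)$, so it is not a change away from $h(x)$.

- If the patch was stored by stage $T$, then $D(B)\le b(h)$. The expected number of changes away from $h$, including the jump, is at most $2b(h)$.
- If the patch was stored in stage $T+1$, then on $B$ the jump sets the prediction to $u_{T+1}(x)$. Apply (12) with $y=h(x)$ outside $B$ and $y=u_{T+1}(x)$ on $B$. The expected number of reversals is at most $b(h)+b(u_{T+1})$.

In both situations, the expected number of reversals is at most $54\theta$.

**Case 3: Some stage is bad.** By (8) and the Borel–Cantelli lemma, there is almost surely a last bad stage $\kappa$. The first $\kappa$ stages cause at most $\kappa$ changes per individual. The later ordinary stages cause at most $2$ changes on average, by Lemma B.3. A later jump causes at most one more. The expected number of reversals is therefore at most $(\kappa+3)/2$.

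Taking the expectation over the training stream gives
$$\mathrm{Rev}\le54\theta+\sum_{k\ge1}\frac{k+3}{2}\,\delta_k\le55\theta\le\eta.$$

Finally, every update writes binary values, so binary initial predictors remain binary. ∎

## C Optimality

### C.1 Proof of Theorem 5.3

Let $a_n=\sqrt{\log\log n/(32n)}$. Suppose that, for all large $n$ and all $P$, the excess error is at most $a_n$ with probability at least $7/8$.

Concentrate $X$ on a point $x$ at which $\mathcal H$ takes both values, and abbreviate $p_n(x)$ by $p_n$. For large $k$, put $m=2^{(k-1)^2}$, $n=2^{k^2}$, and $\Delta=2a_n$. Let $P_0$ and $P_\pm$ be the laws of the learner's run when the label mean is $1/2$ and $1/2\pm\Delta$, respectively.

Assume that $P_0(p_m\le1/2)\ge1/2$; the other case is symmetric, with $P_-$ in place of $P_+$. The likelihood ratio of $t$ labels has second moment $(1+4\Delta^2)^t$ under $P_0$. Since $m\Delta^2\to0$, the laws of the first $m$ labels have vanishing total variation distance. Hence $P_+(p_m\le1/2)\ge3/8$ for large $k$.

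Under $P_+$, the excess error is $2\Delta(1-p_n)$, so $P_+(p_n\ge3/4)\ge7/8$. The event $E_k=\{|p_n-p_m|\ge1/4\}$ therefore has $P_+(E_k)\ge1/4$. By Cauchy–Schwarz,
$$P_0(E_k)\ge P_+(E_k)^2e^{-4n\Delta^2}\ge\frac1{16\sqrt{\log n}}\ge\frac1{16k}.$$

These events concern consecutive, non-overlapping time intervals. Thus $\sum_t\mathbb E_0|p_{t+1}-p_t|=\infty$. With fair labels, $\mathrm{Harm}$ is half of this sum, a contradiction. ∎

### C.2 Proof of Theorem 5.4, lower bound

Let $X$ be uniform on $\{-1,1\}^d$. For $S\subseteq[d]$, put $\chi_S(x)=\prod_{i\in S}x_i$ and $h_S=(1+\chi_S)/2$. This class has $N=2^d$ elements and VC dimension $d$.

Write $\pi_n(S)=\Pr\{p_n=h_S\}$. Since $2q_n-1=\sum_S\pi_n(S)\chi_S$, orthonormality gives

$$|\pi_n(S)-\pi_m(S)|\le2\|q_n-q_m\|.\tag{14}$$

We construct distributions $P^{(k)}$, for $k=0,\dots,N-1$, with
$$\mathbb E[2Y-1\mid X]=-\sum_{i\le k}a_i\chi_{S_i}(X),\qquad 0<a_i\le1/N,$$
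where the sets $S_i$ are distinct. Under $P^{(k)}$, the hypothesis $h_{S_i}$ has error $(1+a_i)/2$ for $i\le k$. All other hypotheses have error $1/2$.

Fix a small $\zeta>0$. Given $P^{(k)}$, consistency provides a time $t_k$, later than the previously chosen times, at which
$$\sum_{i\le k}\pi_{t_k}(S_i)<\zeta.$$
If $k\le N-2$, choose a new set $S_{k+1}$ with
$$\pi_{t_k}(S_{k+1})>\frac{1-\zeta}{N-k}.$$
Each $\pi_t$ is continuous in the distribution. We can therefore choose $a_{k+1}$ so small that all strict inequalities obtained so far remain true under $P^{(k+1)}$.

Under the final distribution, (14) gives
$$V\ge\frac12\sum_{k=0}^{N-2}\left(\frac{1-\zeta}{N-k}-\zeta\right)\ge\frac{d\log2-1}{2}$$
for small enough $\zeta$. Lemma 4.1 proves the claim. ∎

### C.3 Proof of Theorem 5.4, upper bound

**Version spaces.** In stage $k$, estimate $L$ on $\mathcal H$ to accuracy $2^{-k}$, with failure probability at most $\delta/(k+1)^3$. Let
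$$\mathcal W_k=\{h\in\mathcal H:\widehat L(h)\le\min_{\mathcal H}\widehat L+3\cdot2^{-k}\}.$$
Starting from $\mathcal V_0=\mathcal H$, put $\mathcal V_k=\mathcal V_{k-1}\cap\mathcal W_k$ if this set is nonempty. Otherwise, *restart* with $\mathcal V_k=\mathcal W_k$. The learner will output a hypothesis $h_k\in\mathcal V_k$.

When the estimates are accurate, $\mathcal W_k$ contains every hypothesis with excess error at most $2^{-k}$, and none with excess error above $5\cdot2^{-k}$. At most one restart can therefore occur after the last inaccurate stage. The number $J$ of restarts satisfies $\mathbb EJ\le1+\sum_kk/(k+1)^3\le2$.

**Cells.** In stage $k$, also set aside $2^kd$ fresh unlabelled points. A *level-$k$ cell* is an equivalence class of hypotheses that agree on all points set aside so far. By Sauer's lemma, the number $N_k$ of cells satisfies $1+\log N_k\le Cdk$.

Let $\Delta_k$ be the supremum of $\|h-h'\|$ over pairs in the same level-$k$ cell, with $\Delta_0=1$. We use the $\varepsilon$-net theorem [25] for symmetric differences: with probability at least $1-\beta$, any two hypotheses that agree on $m\ge d$ random points are within distance $C(d\log(em/d)+\log(1/\beta))/m$. Integrating over $\beta$ gives $\mathbb E\Delta_k\le Ck2^{-k}$ for $k\ge1$.

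Stage $k$ uses $O(4^k(d+\log((k+1)/\delta)))$ examples. The learning rate and consistency follow as in Appendix B.3, for any choice of $h_k\in\mathcal V_k$.

**Selection.** Give each level-$j$ cell an independent exponential bonus with mean $\lambda_j=2^{-j/2}$. Let $M_j$ be the largest bonus at level $j$. For $h\in\mathcal V_k$, define
$$\sigma_k(h)=\sum_{j=1}^k\big(\text{bonus of the level-}j\text{ cell of }h-M_j\big),$$
and put $\sigma_k(h)=-\infty$ otherwise. Let $h_k$ maximize $\sigma_k$, and let $\Phi_k$ be the maximum.

Condition on the data. Between restarts, scores only decrease, and $-\sum_jM_j\le\Phi_k\le0$. Writing $\sum'$ for a sum over transitions without a restart, we obtain

$$\sum\nolimits'_k\mathbb E(\Phi_k-\Phi_{k+1})\le(J+1)\sum_j\lambda_j(1+\log N_j)\le Cd(J+1).\tag{15}$$

**Changes of cell.** For such a transition and $j\le k$, we claim that

$$\Pr\{h_k,h_{k+1}\text{ lie in different level-}j\text{ cells}\}\le\frac{\mathbb E(\Phi_k-\Phi_{k+1})}{\lambda_j}.\tag{16}$$

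The common shift $M_j$ affects neither the maximizers nor the difference of the maxima, so omit it. Fix a level-$j$ cell $Q$, and condition on every bonus except its bonus $G$.

At stage $k$, the best scores inside and outside $Q$ have the form $G+\alpha$ and $\gamma$. At stage $k+1$, they are $G+\alpha'$ and $\gamma'$, where $\alpha'\le\alpha$ and $\gamma'\le\gamma$. If $\alpha$ or $\gamma$ equals $-\infty$, the event $\{h_k\in Q,\ h_{k+1}\notin Q\}$ is impossible. Otherwise, put $t_0=\gamma-\alpha$ and $t_1=\gamma-\alpha'$, which may be infinite. That event then implies $t_0\le G\le t_1$.

On $\{G>t_0\}$, we have $h_k\in Q$ and $\Phi_k-\Phi_{k+1}\ge\min\{G,t_1\}-t_0$. The density of $G$ at $t$ is at most $\Pr(G>t)/\lambda_j$. Hence
$$\mathbb E\big[(\Phi_k-\Phi_{k+1})\mathbf 1\{h_k\in Q\}\big]\ge\int_{t_0}^{t_1}\Pr(G>t)\,dt\ge\lambda_j\Pr\{h_k\in Q,\ h_{k+1}\notin Q\}.$$
Averaging over the other bonuses and summing over $Q$ proves (16).

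**Total movement.** Considering the first level at which the two cells differ gives
$$\|h_{k+1}-h_k\|\le\Delta_k+\sum_{j=1}^k\Delta_{j-1}\,\mathbf 1\{\text{their level-}j\text{ cells differ}\}.$$
Each restart costs at most $1$. The diameters are independent of $J$, because they are computed from different examples. Combining (15) and (16), and then averaging over the data, yields
$$\mathrm{Harm}\le\sum_k\mathbb E\|h_{k+1}-h_k\|\le\mathbb EJ+\sum_{k\ge0}\mathbb E\Delta_k+Cd\,\mathbb E(J+1)\sum_{j\ge1}2^{j/2}\,\mathbb E\Delta_{j-1}\le Cd.\qquad∎$$
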